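# Minimax Limits for Species Sampling Problems with Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a species sampling problem with ordering, species are ranked by age, and $n$ observations are used to estimate the frequencies of the $r$ oldest species in a sample enlarged by $m$ further draws. Balocchi, Camerlenghi and Favaro obtained Bayesian estimators under the ordered Pitman–Yor process (PYP). We determine how well any estimator can do, under squared loss and uniformly over discrete populations.

For the oldest species and all $n,m\ge500$, we find the minimax risk exactly, together with a linear estimator that attains it. When $m/n$ has a finite positive limit, the ordered PYP estimator is asymptotically minimax for exactly one value of its discount.

For general $r$, let $\lambda=m/n$ and let $n$ exceed a universal multiple of $r\log(2r)$. The normalized minimax risk is then of order $\min\{1,\sqrt{\lambda\log(1+r\lambda)}\}$, both for the frequency of the $r$-th oldest species and for the total frequency of the $r$ oldest. These quantities are therefore predictable if and only if $m=o(n/\log(2r))$, while the threshold for the whole vector of $r$ frequencies is $m=o(n/r)$. For the total frequency, the ordered PYP estimator, with discount bounded away from one and bounded concentration, already fails when $n/\sqrt r\ll m\ll n$.

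## 1 Introduction

Species sampling problems (SSPs) ask what a sample reveals about the species composition of future samples. In the unseen-species problem, one observes $n$ draws from an unknown discrete distribution and estimates the number of new species in $m$ further draws. Good and Toulmin (1956) gave an estimator for $m\le n$. Orlitsky et al. (2016) showed that prediction without assumptions is possible exactly when $m=o(n\log n)$, and sharper risk bounds are due to Polyanskiy and Wu (2019) and Eriksson (2026).

Balocchi et al. (2024) introduced SSPs with ordering, motivated by the age-ordered alleles of Donnelly and Tavaré (1986). Here the observations $(T_i,X_i)$ are drawn from an unknown discrete distribution $q$, and $T_i$ is the age of the species $X_i$. From the first $n$ observations one estimates
$$
\mathbf W_{1:r}=(W_1,\ldots,W_r), \tag{1}
$$
where $W_j$ is the frequency of the $j$-th oldest species among all $n+m$ observations. Their approach is Bayesian nonparametric (BNP) and uses the ordered PYP prior (Gnedin and Pitman, 2005; James, 2006). It gives closed-form posterior distributions, and its behavior under misspecification is assessed numerically.

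Other work on order frequencies is distributional. See Pitman and Yakubovich (2018) for Gibbs models, and Rizzolo and Soto-Santarriaga (2026) for the Moran model. The variable $W_1$ is also the multiplicity of the sample maximum, studied by Bruss and Grübel (2003). We know of no earlier minimax bound for (1).

### 1.1 Our contributions

We ask how far the BNP estimators can be improved, under squared loss and uniformly in $q$.

For $r=1$ we solve the minimax problem exactly, for all $n,m\ge500$. As in the binomial problem of Hodges and Lehmann (1950), the solution is a linear shrinkage estimator, although here the parameter space consists of all discrete distributions. When $m/n$ has a finite positive limit, the BNP estimator attains this bound asymptotically for a single discount, which depends only on that limit.

For general $r$ we find the minimax risks up to universal constants, provided $n\ge C_0r\log(2r)$ for a universal $C_0$. The limit of predictability is $m\asymp n/r$ for the vector (1). It is $m\asymp n/\log(2r)$ for $W_r$ and for the total $W_1+\cdots+W_r$. For the total, we also show that the BNP estimator, with discount bounded away from one and bounded concentration, fails when $n/\sqrt r\ll m\ll n$. Its range can thus be extended to $n/\log(2r)$, and no further.

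The minimax lower bounds hold even for estimators that know $q$. No choice of prior, and no use of the numerical ages, can overcome them.

### 1.2 Organization of the paper

Section 2 recalls the ordered PYP and defines the risk. Section 3 states the results, Section 4 evaluates the exact formulae, and Section 5 discusses open questions. Proofs are in the Supplementary Material.

## 2 The ordered PYP and the minimax risk

Set $N=n+m$ and $\lambda=m/n$. Let $\mathscr Q$ be the class of discrete distributions whose atoms have distinct ages, so that a species may be identified with its age. Let $\mathbf M=(M_1,M_2,\ldots)$ be the frequencies in the initial sample, from the oldest species to the youngest. We set $M_j=0$, or $W_j=0$, if the corresponding sample has fewer than $j$ species, and we write $S_r=W_1+\cdots+W_r$.

The ordered PYP has discount $\alpha\in[0,1)$ and concentration $\theta>0$. We use two formulae from Balocchi et al. (2024, Equations (6) and (22)). Suppose that $s$ observations have ordered frequencies $m_1,\ldots,m_k$, and put $\bar m_j=m_j+\cdots+m_k$. The next observation is a new species of order $j\le k$ with probability
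$$
\frac{\theta+\alpha\bar m_j}{(1+\bar m_j)(\theta+s)}\prod_{i<j}\frac{\bar m_i(\alpha\bar m_{i+1}+\alpha+\theta m_i)}{(\bar m_i+1)(\alpha\bar m_{i+1}+\theta m_i)}. \tag{2}
$$
With $(x)_{(m)}$ denoting the rising factorial, the posterior mean of $W_1$ given $\mathbf M$ is
$$
\hat W^{\rm PY}=\frac mN\frac{(\theta+n+1-\alpha)_{(m)}}{(\theta+n)_{(m)}}\frac{\theta+n\alpha}{\theta+n+1-\alpha}
+\frac nN\frac{(\theta+n-\alpha)_{(m)}}{(\theta+n)_{(m)}}\frac{P_1Q_1+P_2Q_2}{\alpha(n-M_1)+\theta M_1}, \tag{3}
$$
where
$$
\begin{aligned}
P_1&=\alpha(N-M_1)+\theta M_1, & Q_1&=M_1+m\frac{M_1-\alpha}{\theta+n-\alpha},\\
P_2&=m(\theta-\alpha)\frac{M_1-\alpha}{\theta+n-\alpha}, & Q_2&=M_1+1+(m-1)\frac{M_1+1-\alpha}{\theta+n+1-\alpha}.
\end{aligned}
$$

We assess estimators when the $N$ observations are independent draws from a fixed $q\in\mathscr Q$. For a scalar or vector functional $\Psi$ of the enlarged sample, the normalized minimax risk is
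$$
\mathcal R_{n,m}(\Psi)=\inf_{\hat\Psi}\sup_{q\in\mathscr Q}N^{-2}\,\mathbb E_q\|\hat\Psi-\Psi\|_2^2 .
$$
The infimum runs over all functions of the initial sample, ages included. The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

## 3 Minimax inference for the first $r$ order frequencies

### 3.1 The exact minimax risk for the oldest species

**Theorem 1.** *For all $n,m\ge500$,*
$$
\inf_{\hat W}\sup_{q\in\mathscr Q}\mathbb E_q(\hat W-W_1)^2=(N-1)^2\,\frac{m}{N+m}\left(\frac{N}{N+m}\right)^{N/m}. \tag{4}
$$
*The infimum is attained by*
$$
\hat W^*=1+\frac{N}{N+m}\cdot\frac{N-1}{n-1}\,(M_1-1). \tag{5}
$$

See Section S1.1 for the proof. The least favorable populations consist of one dominant species and many tiny older ones. The main work is to show that no other population is worse for (5), even by a lower-order term.

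We have not optimized the threshold $500$, but some restriction is needed. For $m=1$, the minimax risk is strictly larger than the right-hand side of (4).

**Corollary 1.** *Fix $\alpha\in[0,1)$ and $\theta>0$, and let $n\to\infty$ with $m/n\to\lambda_0\in(0,\infty)$. The ratio of the worst-case risk of $\hat W^{\rm PY}$ to the minimax risk tends to one if and only if*
$$
\alpha=\alpha^*(\lambda_0):=\frac{\log(1+2\lambda_0)}{\log(1+\lambda_0)}-1 .
$$

See Section S1.2 for the proof. The discount is usually fitted to the species richness of the sample. Its minimax value is instead determined by the amount of extrapolation.

### 3.2 Minimax rates for general $r$

For general $r$, we predict the order that each observed species will have in the enlarged sample. Let $\gamma=m/(n-1)$. Applying the Good–Toulmin estimator to the species older than the $j$-th observed one gives
$$
\hat O_j=1+\sum_{i<j}\{1-(-\gamma)^{M_i}\}.
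$$
With $\hat S_0=0$, define
$$
\hat S_r=\frac Nn\sum_{j\ge1}M_j\,\mathbf 1\{\hat O_j<r+\tfrac12\},\qquad \hat W_r=\hat S_r-\hat S_{r-1}. \tag{6}
$$

**Theorem 2.** *There is a universal constant $C_0$ such that, for all $m,r\ge1$ and $n\ge C_0r\log(2r)$:*

*i)* $\ \mathcal R_{n,m}(W_r)\asymp\mathcal R_{n,m}(S_r)\asymp\min\{1,\sqrt{\lambda\log(1+r\lambda)}\}$;

*ii)* $\ \mathcal R_{n,m}(\mathbf W_{1:r})\asymp\min\{1,r\lambda\}$.

*The upper bounds hold for every $n\ge2$. They are attained by (6) in i) and by $(N/n)(M_1,\ldots,M_r)$ in ii).*

See Sections S1.3 and S1.4 for the proof. For $\lambda\le1$ we have
$$
\log(1+r\lambda)\le\log(1+r)\le\log(1+r\lambda)+\log(1/\lambda), \tag{7}
$$
and the limits of predictability follow.

**Corollary 2.** *Along any sequence with $n\ge C_0r\log(2r)$, the normalized minimax risks of $W_r$ and $S_r$ vanish if and only if $m=o(n/\log(2r))$. That of $\mathbf W_{1:r}$ vanishes if and only if $m=o(n/r)$.*

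The logarithm comes from coupon collecting. The time needed to see all of $r$ equally rare species fluctuates by a fraction $1/\log r$ of its mean (Erdős and Rényi, 1961). An additional sample of that relative size may therefore reveal one more old species, and so displace a dominant one.

The next result compares (6) with the BNP approach. It covers fixed parameters, empirical Bayes and fully Bayes, within the stated parameter range.

**Theorem 3.** *Fix $\bar\alpha\in[0,1)$ and $\bar\theta\in(0,\infty)$. Let*
$$
\hat S_r^{\rm PY}=\int\mathbb E_{\alpha,\theta}[S_r\mid\mathbf M]\;\Pi(d\alpha,d\theta),
$$
*where $\Pi$ is any probability measure on $[0,\bar\alpha]\times(0,\bar\theta]$, possibly depending on the data. If $r/n\to0$, $\lambda\to0$ and $\lambda\sqrt r\to\infty$, then*
$$
\liminf\ \sup_{q\in\mathscr Q}N^{-2}\,\mathbb E_q(\hat S_r^{\rm PY}-S_r)^2\ge(1-\bar\alpha)^2 .
$$

See Section S1.5 for the proof. In particular, when $r\ll n$ and $n/\sqrt r\ll m\ll n/\log(2r)$, the estimator $\hat S_r$ is uniformly consistent and $\hat S^{\rm PY}_r$ is not.

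## 4 Numerical illustrations

The table gives the limits, as $n\to\infty$, of the quantities in Section 3.1. The last column is $\lambda(1+\lambda)^{-1-1/\lambda}$, a lower bound on the normalized worst-case risk of (3) at $\alpha=0$ (see Section S1.2).

| $\lambda$ | Shrinkage $N/(N+m)$ | $\alpha^*(\lambda)$ | Minimax risk | Lower bound at $\alpha=0$ |
|---|---|---|---|---|
| 0.1 | 0.917 | 0.913 | 0.032 | 0.035 |
| 1 | 0.667 | 0.585 | 0.148 | 0.250 |
| 10 | 0.524 | 0.270 | 0.234 | 0.715 |
| 20 | 0.512 | 0.220 | 0.242 | 0.818 |

Balocchi et al. (2024) use $\lambda=10$ for synthetic data and $\lambda\approx20$ for genetic data. At these ratios the minimax risk is close to $1/4$, which is achieved by the constant guess $N/2$. The small errors they obtain on genetic data must therefore reflect properties of those populations.

## 5 Discussion

Order frequencies are harder to extrapolate than the number of unseen species. One new species changes that number by one, but it can change an order frequency by almost $N$. This is why our lower bounds need no pair of indistinguishable populations: the randomness of the additional sample already accounts for (4), and for the order of the risks in Theorem 2.

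We have not found the sharp constants in Theorem 2, nor the rates when $r\log r$ is much larger than $n$. Theorem 3 does not cover estimated discounts that approach one. It would also be useful to know which assumptions linking age to abundance allow prediction at larger values of $\lambda$.

# Supplementary Material

## S1 Proofs and details

All minimax lower bounds use the fact that the mean squared error is at least the expected conditional variance of the target given the initial sample. Eriksson (2026, Theorem 14) uses the same comparison for unseen species.

### S1.1 Proof of Theorem 1

Put $\tau=m/N$ and $a=N/(N+m)=1/(1+\tau)\in(1/2,1)$. Define
$$
\rho=a^{N/m}(1-a),\qquad h(u)=a^2u^n(1-u^m)+(1-a)^2u^N .
$$
Then $h'(u)=na\,u^{n-1}(a-u^m)$, so $\max_{[0,1]}h=h(a^{1/m})=\rho$. Also $\rho=\tau(1+\tau)^{-1-1/\tau}\ge\tau/4$. The right-hand side of (4) is $(N-1)^2\rho$.

**Lower bound.** Give the youngest species mass $u=a^{1/m}$, and divide the rest equally among $k$ older species. With probability $u^n$, the initial sample contains only the youngest species. Given this event, $W_1=N$ with probability $a$, and $W_1=1$ with probability tending to $1-a$ as $k\to\infty$. The minimax risk is therefore at least
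$$
u^na(1-a)(N-1)^2=(N-1)^2\rho .
$$
If $m=1$, the choice $k=1$ gives this contribution exactly, and the other initial samples contribute a positive variance. This proves the remark after the theorem.

**Upper bound.** Let
$$
v=\frac{W_1-1}{N-1},\qquad y=\frac{M_1-1}{n-1},\qquad \ell=(v-ay)^2\le1 .
$$
We must show that $\mathbb E\ell\le\rho$ for every $q$.

For $B\sim{\rm Bin}(k,s)$ with $k\ge2$,
$$
\mathbb E(B-1)_+^2\le(k-1)^2s^2,\qquad \mathbb E(B-1)_+\ge\max\Big\{ks-1,\tbinom k2s^2(1-s)^k\Big\}. \tag{S1}
$$
The first bound follows from $(B-1)_+^2\le\frac{k-1}{k}B(B-1)$. The second follows from $(B-1)_+\ge\max\{B-1,\mathbf 1\{B=2\}\}$.

Suppose that the same species is the oldest in the initial and enlarged samples, and that it appears $Z$ times in the additional sample. Then
$$
(N-1)(v-ay)=Z-\kappa y,\qquad \kappa=\frac{m(m+1)}{n+2m}\le\frac m2,\qquad m-\kappa=(1-a)(N-1). \tag{S2}
$$

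*Step 1: populations with a large oldest species.* Suppose that $q$ has an oldest species, of mass $s>1/20$. We claim that
$$
\mathbb Ey^2\le s,\qquad \mathbb Ey\ge0.9\,s,\qquad \mathbb E\ell\le(1-a)^2s. \tag{S3}
$$
Let $B\sim{\rm Bin}(n,s)$ and $Z\sim{\rm Bin}(m,s)$ be its two independent counts. Put $\tilde y=(B-1)_+/(n-1)$, so that $y=\tilde y$ unless $B=0$. Since $n\ge500$ and $1-a\ge1/(n+2)$,
$$
\Pr[B=0]\le(1-s)\,0.95^{\,n-1}\le\frac{1-s}{40(n+2)^2}\le\tfrac12(1-a)^2s(1-s). \tag{S4}
$$
By (S1), $\mathbb E\tilde y^2\le s^2$ and $\mathbb E\tilde y\ge s-(1-s)/(n-1)$. With (S4), this proves the first two claims. It also gives
$$
\mathbb E(Z-\kappa\tilde y)^2\le(m-\kappa)^2s^2+s(1-s)\Big(m+\frac{2\kappa m}{n-1}\Big)\le(m-\kappa)^2\Big\{s^2+\tfrac12s(1-s)\Big\},
$$
because $m+m^2/(n-1)\le m^2/8\le(m-\kappa)^2/2$. The third claim follows from (S2) and (S4).

*Step 2: splitting a general population.* For a species $j$ of mass $p_j$, let $F_j$ be the total mass of $j$ and all younger species. Put $s_j=p_j/F_j$ and $G_j=F_j(1-s_j)$. With probability $F_j^k$, none of $k$ draws is older than $j$. Given this event, the count of $j$ is ${\rm Bin}(k,s_j)$.

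Call $j$ *large* if $s_j>1/20$. Large species older than a given species $j$ have mass above $F_j/20$, so there are finitely many of them. Hence, if a large species exists, there is an oldest one, $j^*$. Set $u=F_{j^*}$ and $s=s_{j^*}$, and let $\mathcal J$ be the set of species older than $j^*$. If no species is large, set $u=s=0$ and let $\mathcal J$ contain all species. In both cases the intervals $(G_j,F_j]$, $j\in\mathcal J$, are disjoint subsets of $[u,1]$.

Let $E$ and $E'$ be the events that the initial sample and the additional sample, respectively, avoid $\mathcal J$. They are independent, with probabilities $u^n$ and $u^m$. Let $W'$ be the frequency of the oldest species in the additional sample alone, and put
$$
\Gamma=\mathbb E\Big[\frac{W'-1}{N-1};(E')^c\Big].
$$
We apply (S3) to $q$ conditioned on avoiding $\mathcal J$. On $E\cap E'$ this gives $\mathbb E[\ell;E\cap E']\le s(1-a)^2u^N$. On $E\setminus E'$ we have $W_1=W'$, and $W'$ is independent of the initial sample. Expanding the square and using $2a\ge1$,
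$$
\mathbb E[\ell;E\setminus E']\le sa^2u^n(1-u^m)-0.9\,su^n\Gamma+\mathbb E[v^2;E\setminus E'].
$$
Therefore
$$
\mathbb E\ell\le s\{h(u)-0.9\,u^n\Gamma\}+H,\qquad H:=\mathbb E[\ell;E^c]+\mathbb E[v^2;E\setminus E'].
$$
Since $0\le s\le1$, it suffices to prove
$$
H\le\rho\qquad\text{and}\qquad H\le\rho-h(u)+0.9\,u^n\Gamma. \tag{S5}
$$

*Step 3: bounding $H$.* On $E^c$, the oldest species of the initial and enlarged samples both lie in $\mathcal J$. If they coincide, (S2) gives $\ell\le(Z^2+\kappa^2y^2)/(N-1)^2$. If they differ, we use $\ell\le v^2+y^2$. In the latter case, and also on $E\setminus E'$, the oldest species of the enlarged sample lies in $\mathcal J$ and has initial count zero. Define $B_j,Z_j,\tilde y_j$ as in Step 1, with $s_j$ in place of $s$. Then
$$
\begin{aligned}
H\le{}&\sum_{j\in\mathcal J}\frac{F_j^N}{(N-1)^2}\Big\{\mathbb EZ_j^2\Pr[B_j\ge1]+\kappa^2\,\mathbb E\tilde y_j^2+\mathbb E(Z_j-1)_+^2\Pr[B_j=0]\Big\}\\
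&+\sum_{j\in\mathcal J}F_j^n(1-F_j^m)\,\mathbb E\tilde y_j^2 .
\end{aligned}
$$
We have $\mathbb EZ_j^2\le m^2s_j^2+ms_j$ and $\Pr[B_j\ge1]\le ns_j$. By (S1), the expression in braces is at most
$$
(m^2+mn+m^2/4)\,s_j^2\le2\tau(N-1)^2s_j^2 .
$$
Moreover, $F^{n/2}(1-F^m)\le m/(m+n/2)\le2\tau$ for $F\in[0,1]$. Hence
$$
H\le4\tau\sum_{j\in\mathcal J}s_j^2F_j^{n/2}. \tag{S6}
$$
For $j\in\mathcal J$ we have $s_j\le1/20$. Concavity of $x\mapsto1-(1-x)^{n/2}$ gives
$$
s_j^2\le\frac{s_j}{20}\le\frac{1-(1-s_j)^{n/2}}{400(1-0.95^{n/2})}\le\frac{1-(1-s_j)^{n/2}}{360}.
$$
It follows that
$$
H\le\frac{\tau}{90}\sum_{j\in\mathcal J}(F_j^{n/2}-G_j^{n/2})\le\frac{\tau}{90}(1-u^{n/2}). \tag{S7}
$$
Since $\rho\ge\tau/4$, the first inequality in (S5) holds.

*Step 4: absorbing $H$.* Suppose first that $u^N\ge e^{-4}$. By (S1) and $G_j\ge u$,
$$
\Gamma=\sum_{j\in\mathcal J}\frac{F_j^m\,\mathbb E(Z_j-1)_+}{N-1}\ge\frac{\tau(m-1)}2\,u^m\sum_{j\in\mathcal J}s_j^2 .
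$$
As $0.45\cdot499\cdot e^{-4}>4$, (S6) gives $H\le0.9\,u^n\Gamma$.

Suppose now that $u^N<e^{-4}$, and put $u_0=e^{-2/N}$, so that $u\le u_0^2$. For $w\le u_0$ we have $w^m\le e^{-2\tau}\le ae^{-\tau}$. Thus
$$
h'(w)\ge a^2(1-e^{-\tau})\,nw^{n-1}\ge\frac\tau8\,nw^{n-1}.
$$
Integrating from $u$ to $u_0$, and using (S7) and $8e^2<90$,
$$
\rho-h(u)\ge\frac\tau8(u_0^n-u^n)\ge\frac{\tau}{8e^2}(1-u^{n/2})\ge H .
$$
Both $\rho-h(u)$ and $\Gamma$ are nonnegative, so the second inequality in (S5) holds in either case. ∎

### S1.2 Proof of Corollary 1

All estimates below are uniform in $1\le M_1\le n$. The first term of (3) is $O(1)$. The ratio of rising factorials in the second term tends to $b=(1+\lambda_0)^{-\alpha}$.

Put $d=\alpha(n-M_1)+\theta M_1$. Since $d\ge\theta M_1$ and $d\ge n\min\{\alpha,\theta\}$, both $P_1=d+\alpha m$ and $P_2$ are $O(d)$. Direct calculation gives
$$
P_1+P_2=d\Big(1+\frac{m}{\theta+n-\alpha}\Big),\qquad Q_i=(1+\lambda)M_1+O(1).
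$$
Hence $\hat W^{\rm PY}/N=bM_1/n+o(1)$. Likewise, $\hat W^*/N=a_0M_1/n+o(1)$ with $a_0=(1+\lambda_0)/(1+2\lambda_0)$. The normalized minimax risk tends to $\rho_0=a_0^{1+1/\lambda_0}(1-a_0)>0$.

The condition $\alpha=\alpha^*(\lambda_0)$ is equivalent to $b=a_0$. In that case the two estimators differ by $o(N)$ uniformly, so $\hat W^{\rm PY}$ is asymptotically minimax.

Conversely, take the populations of the lower bound in Section S1.1, now with $u^n=z\in(0,1)$. They show that the limit inferior of the normalized worst-case risk is at least
$$
z\{z^{\lambda_0}(1-z^{\lambda_0})+(b-z^{\lambda_0})^2\}.
$$
At $z=a_0^{1/\lambda_0}$ this equals $\rho_0+z(b-a_0)^2$, which exceeds $\rho_0$ if $b\ne a_0$. For $b=1$, maximizing over $z$ gives the bound used in Section 4. ∎

### S1.3 Proof of Theorem 2: upper bounds

Write $\psi=\min\{1,\sqrt{\lambda\log(1+r\lambda)}\}$. The main step bounds the probability that the Good–Toulmin estimator falls on the wrong side of a threshold.

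**Lemma S1.** *Let $0<\gamma\le1/2$, and let $r\ge1$ be an integer with $\gamma\log(1+r\gamma)\le1$. Let $Y_i,Z_i$ be independent Poisson variables with means $y_i,\gamma y_i$, where $\sum_iy_i<\infty$. Put*
$$
L=\sum_i\mathbf 1\{Y_i+Z_i>0\},\qquad \hat L=\sum_i\{1-(-\gamma)^{Y_i}\}.
$$
*Then the probability $\varepsilon$ that exactly one of $L,\hat L$ is less than $r-\frac12$ satisfies $\varepsilon\le C\sqrt{\gamma\log(1+r\gamma)}$.*

*Proof.* Let $w_i=Y_i+Z_i$, which has mean $x_i=(1+\gamma)y_i$. Given $w=(w_i)$, the $Y_i$ are independent ${\rm Bin}(w_i,1/(1+\gamma))$ variables. For $w_i\ge1$,
$$
\mathbb E[(-\gamma)^{Y_i}\mid w]=0,\qquad \mathbb E[\gamma^{2Y_i}\mid w]=\gamma^{w_i}.
$$
The first identity is the classical one behind unbiased estimation of the number of classes (cf. Goodman, 1949). Given $w$, the error $L-\hat L=\sum_{i:w_i\ge1}(-\gamma)^{Y_i}$ is therefore centered, with variance $V=\sum_{i:w_i\ge1}\gamma^{w_i}$. By Chebyshev's inequality,
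$$
\varepsilon\le\mathbb E\min\Big\{1,\frac{V}{(L-r+1/2)^2}\Big\}. \tag{S8}
$$
Write $\mu=\mathbb EL=\sum_i(1-e^{-x_i})$ and $\sigma^2={\rm Var}\,L=\sum_ie^{-x_i}(1-e^{-x_i})\le\mu$.

Suppose that $\mu\ge4r$. Since $V\le\gamma L$, the ratio in (S8) is at most $2\gamma$ when $L\ge2r$, and at most $8r\gamma$ otherwise. Also $\Pr[L<2r]\le4/\mu\le1/r$. Thus $\varepsilon\le10\gamma$, which suffices because $\log(1+r\gamma)\ge\gamma/2$.

From now on let $\mu<4r$, and put $\omega=1+\sigma^2\in[1,5r]$. The characteristic function of $L$ is bounded in modulus by $\exp\{-\sigma^2(1-\cos\vartheta)\}$. Fourier inversion gives the standard bound $\Pr[L=k]\le C\omega^{-1/2}$ for all $k$. The same bound holds for the sum $L^{(i)}$ with the $i$-th term removed, because the variance drops by at most $1/4$. With $\nu=\mathbb EV$, independence gives
$$
\mathbb E[V;L=k]=\sum_i\mathbb E[\gamma^{w_i};w_i\ge1]\Pr[L^{(i)}=k-1]\le C\nu\omega^{-1/2}.
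$$
Substituting in (S8),
$$
\varepsilon\le\frac C{\sqrt\omega}\sum_{k\in\mathbb Z}\min\Big\{1,\frac{\nu}{(k+1/2)^2}\Big\}\le\frac{C\min\{\nu,\sqrt\nu\}}{\sqrt\omega}. \tag{S9}
$$

We next bound $\nu=\sum_ie^{-x_i}(e^{\gamma x_i}-1)$. Let $\xi=3\log(2+r/\omega)\ge2$. By (7), applied to $\gamma$, we have $\gamma\xi\le C$. For $x\ge0$,
$$
e^{-x}(e^{\gamma x}-1)\le\gamma xe^{-(1-\gamma)x}\le\gamma(1+x)e^{-(1-\gamma)x}(1-e^{-x}).
$$
For $x\le\xi$, this is at most $C\gamma\xi e^{-x}(1-e^{-x})$. For $x>\xi$, it is at most $C\gamma e^{-\xi/3}(1-e^{-x})$, and $e^{-\xi/3}\le\omega/r$. Summing over $i$ gives $\nu\le C\gamma\xi\omega$. With $z=\gamma\omega$, (S9) becomes
$$
\varepsilon\le C\sqrt\gamma\,\min\{\xi\sqrt z,\sqrt\xi\}.
$$
Let $\Lambda=\log(1+r\gamma)$. It remains to show that this minimum is at most $C\sqrt\Lambda$. Since $r/\omega\ge1/5$, we have $\xi\le C\log(1+r\gamma/z)$. There are three cases.

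- If $z\ge1$, then $\xi\le C\Lambda$.
- If $r\gamma\le1$, then $\log(1+x)\le\sqrt x$ gives $\xi\sqrt z\le C\sqrt{r\gamma}\le C\sqrt\Lambda$.
- If $z<1<r\gamma$, then $\xi\le C\max\{\Lambda,\log(1/z)\}$. So either $\xi\le C\Lambda$, or $\xi\sqrt z\le C\sqrt z\log(1/z)\le C\sqrt\Lambda$, since $\Lambda\ge\log2$. ∎

**Part i).** The estimators (6) take values in $[0,N]$, and $\lambda\le\gamma\le2\lambda$. We may assume the conditions of Lemma S1, since otherwise $\psi\ge c$.

Let $L(t)$ be the number of species older than $t$ in the enlarged sample. Let $\hat L(t)$ be the sum of $1-(-\gamma)^{M_j}$ over the initially observed species older than $t$. Put
$$
\Delta(t)=\mathbf 1\{\hat L(t)<r-\tfrac12\}-\mathbf 1\{L(t)<r-\tfrac12\}.
$$
Let $F$ be the distribution function of $T_1$, and let $\hat F_n,\hat F_N$ be its empirical versions. The set $\{t:L(t)<r-\frac12\}$ is a half-line, so
$$
\frac{|\hat S_r-S_r|}{N}\le\frac1n\sum_{i\le n}|\Delta(T_i)|+\|\hat F_n-\hat F_N\|_\infty .
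$$
The inequality $\Pr[\|\hat F_k-F\|_\infty>x]\le2e^{-2kx^2}$ (Massart, 1990) implies $\mathbb E\|\hat F_k-F\|_\infty^2\le1/k$. Applying this to the initial and additional samples,
$$
\mathbb E\|\hat F_n-\hat F_N\|_\infty^2\le2\Big(\frac mN\Big)^2\Big(\frac1n+\frac1m\Big)\le2\lambda\le C\psi .
$$
For the other term, note that $n^{-1}\sum_{i\le n}\hat F_n(T_i)^{-1/2}\le n^{-1}\sum_{k\le n}(k/n)^{-1/2}\le2$. The Cauchy–Schwarz inequality and symmetry give
$$
\mathbb E\Big(\frac1n\sum_{i\le n}|\Delta(T_i)|\Big)^2\le2\,\mathbb E\big[\hat F_n(T_1)^{1/2}|\Delta(T_1)|\big]. \tag{S10}
$$

Condition on $T_1=t$. Then $\Delta(t)$ depends only on the counts of the species older than $t$ in two independent samples, of sizes $n-1$ and $m$. We compare these counts with Poisson counts through a density ratio, a device studied by Dümbgen et al. (2021).

Let $\pi_x$ be the Poisson mass function with mean $x$. In a sample of size $k$, the law of the counts of the older species has density
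$$
\pi_{kF(t)}(b)/\pi_k(k)
$$
with respect to independent Poisson counts of means $kp_j$. Here $b$ is $k$ minus the sum of the counts, and the density vanishes if $b<0$. Stirling's formula gives
$$
\pi_k(k)\ge ck^{-1/2},\qquad \pi_x(b)\le C\min\{(b+1)^{-1/2},x^{-1/2}\}.
$$
For the sample of size $n-1$ we have $b+1=n\hat F_n(t)$. Its density is thus at most $C\hat F_n(t)^{-1/2}$, which cancels the weight in (S10). For the sample of size $m$, the density is at most $CF(t)^{-1/2}$.

By Lemma S1 with $y_j=(n-1)p_j$, the right-hand side of (S10) is at most $C\psi\,\mathbb E F(T_1)^{-1/2}$. Finally, $\mathbb EF(T_1)^{-1/2}\le\int_0^1x^{-1/2}dx=2$. This proves the bound for $S_r$. The bound for $W_r=S_r-S_{r-1}$ follows because $\psi$ is nondecreasing in $r$.

**Part ii).** Given the multiset of all $N$ observations, the initial sample is a uniform subsample. Each species present is missed by it with probability at most $m/N$. Hence one of the $r$ oldest is missed with probability at most $rm/N$. The normalized loss never exceeds $2$.

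If none of them is missed, then for each $j\le r$ the frequencies $M_j$ and $W_j$ refer to the same species, or both vanish. The loss is then at most the squared Euclidean distance between the empirical mass functions of the initial and enlarged samples. This squared distance has mean at most $m/(nN)$. The risk is therefore at most $3\min\{1,r\lambda\}$. ∎

### S1.4 Proof of Theorem 2: lower bounds

We use populations whose youngest species, called *heavy*, has mass at least $7/8$. The other species are called *light*. By Hoeffding's inequality, the probability that more than $n/4$ initial observations are light is at most $e^{-n/32}$.

**Lemma S2.** *Let $n\ge4$. Consider an initial sample with at most $n/4$ light observations and exactly $j-1$ light species. If the unobserved species have total mass $U>0$, then the conditional variances of $W_j$ and $S_j$ are at least $N^2mUe^{-3mU}/16$.*

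*Proof.* Let $A$ be the event that a new species appears in the additional sample. On $A^c$ the heavy species has order $j$. Both targets then have conditional mean at least $3N/4$.

On $A$, both targets are at most the number of light observations. By conditioning on the first draw that yields a new species, we see that this number has conditional mean at most $n/4+1+m/8$.

The two conditional means differ by at least $N/4$, so each variance is at least $\Pr[A]\Pr[A^c]N^2/16$. Finally, $\Pr[A^c]=(1-U)^m\ge e^{-2mU}$ and $\Pr[A]\ge1-e^{-mU}\ge mUe^{-mU}$. ∎

*Choice of parameters.* We choose an integer $k\in[1,r]$ and a number $x>0$ as follows.

- If $\lambda\ge1$, take $k=1$ and $x=(\log2)/\lambda$.
- If $\lambda<1$ and $r\lambda\le e$, take $k=r$ and $x=\log2$.
- If $\lambda<1$ and $r\lambda>e$, take $x=\min\{\log(r\lambda),1/\lambda\}$ and $k=\lfloor e^x/(\lambda x)\rfloor$.

Put $\mu=ke^{-x}$. In the third case, $x>1$ gives $k\le r$, and $\lambda x\le1$ gives $k\ge1$ and $\lambda x\mu\in[1/2,1]$. In all three cases,
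$$
\mu\ge\tfrac12,\qquad c\min\{1,r\lambda\}\le\lambda x\mu\le1,\qquad \lambda x\sqrt\mu\ge c\psi. \tag{S11}
$$
In particular, $x\le\log(2r)$.

Take $k$ light species, each of mass $p=1-e^{-x/n}\in[x/(2n),x/n]$. Let $D$ count those missing from the initial sample. Then $\mathbb ED=\mu$, and ${\rm Var}\,D\le\mu$ because $(1-2p)^n\le(1-p)^{2n}$.

Let $I$ be the set of integers $d\ge\mu/2$ with $|d-\mu|\le5\sqrt\mu$. The Paley–Zygmund and Chebyshev inequalities give
$$
\Pr[D\in I]\ge\frac1{12}-\frac1{25}\ge\frac1{24}.
$$
Moreover, $|I|\le12\sqrt\mu$, and every $d\in I$ satisfies $1\le d\le9\mu$ and
$$
\lambda x\mu/4\le mdp\le9. \tag{S12}
$$
Choose $C_0$ large enough that $n\ge C_0r\log(2r)$ implies both $3r\log(30r)/n\le1/8$ and $e^{-n/32}\le1/(900r)$.

**Part ii).** Give all remaining mass to the heavy species. With probability at least $1/24-1/900$, we have $D\in I$ and at most $n/4$ light observations. Lemma S2 then applies with $j=k-D+1\le r$ and $U=Dp$. By (S11) and (S12), the normalized risk is at least $c\lambda x\mu\ge c\min\{1,r\lambda\}$.

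**Part i).** Choose $d\in I$ with $\Pr[D=d]\ge1/(288\sqrt\mu)$. Then $1\le d\le k$. Add $r-1-k+d\in[0,r-1]$ further light species, each of mass $2\log(30r)/n$, and give the remaining mass to the heavy species.

The law of $D$ is unchanged, and the total light mass is at most $1/8$. Some added species is missed with probability at most $r(30r)^{-2}=1/(900r)$. Since $\sqrt\mu\le r$, with probability at least
$$
\frac1{288\sqrt\mu}-\frac2{900r}\ge\frac1{800\sqrt\mu}
$$
we have $D=d$, all added species are observed, and at most $n/4$ observations are light. Exactly $r-1$ light species are then observed. Lemma S2 with $j=r$ and $U=dp$, together with (S11) and (S12), bounds both normalized risks below by $c\lambda x\sqrt\mu\ge c\psi$. ∎

### S1.5 Proof of Theorem 3

Fix $\eta\in(0,1-\bar\alpha)$. Divide the mass $r(1+\eta\lambda)/N$ equally among light species, and give the rest to one younger, heavy species. Take so many light species that, with probability $1-o(1)$, none appears twice in the enlarged sample.

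Let $J$ and $J'$ be the numbers of light observations in the initial and enlarged samples. Their means are $r(1+\eta\lambda)/(1+\lambda)$ and $r(1+\eta\lambda)$. Their standard deviations are $O(\sqrt r)=o(r\lambda)$. Hence, with probability $1-o(1)$,
$$
r-J=(1-\eta+o(1))\,r\lambda,\qquad J'\ge r,\qquad S_r=r=o(N). \tag{S13}
$$

We now evaluate the posterior given such an initial sample. Let $O_s$ be the order of the heavy species after $s$ observations, so that $O_n=J+1\le r$. The $i$-th factor of the product in (2) is at most
$$
\frac{\bar m_i}{\bar m_i+1}\cdot\frac{\bar m_{i+1}+1}{\bar m_{i+1}} .
$$
These bounds telescope, so (2) is at most $(\alpha+\theta/\bar m_j)/(\theta+s)$. For $j\le O_s$ we have $\bar m_j\ge n-J$. With $\beta=\bar\alpha+\bar\theta/(n-J)=\bar\alpha+o(1)$, the next observation therefore increases $O_s$ by one with probability at most $\beta O_s/n$. It follows that
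$$
\mathbb E_{\alpha,\theta}[O_N-O_n\mid\mathbf M]\le r(e^{\beta\lambda}-1)=(\bar\alpha+o(1))\,r\lambda .
$$
The event $O_N>r$ requires $O_N-O_n\ge r-J$. By Markov's inequality and (S13), its posterior probability is at most $\bar\alpha/(1-\eta)+o(1)$. On its complement, $S_r\ge n-J=(1-o(1))N$. These bounds are uniform over the parameter range, so
$$
\hat S_r^{\rm PY}/N\ge1-\frac{\bar\alpha}{1-\eta}-o(1).
$$
By (S13), the true value of $S_r/N$ is $o(1)$ with probability tending to one. Letting $\eta\downarrow0$ completes the proof. ∎
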